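# Statistical and Computational Limits of Characteristic Learning on Curved Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the flow maps behind one-step generators can be learned when the ambient dimension $d$ grows with the sample size $n$. The target is a Gaussian smoothing of a law on a $\gamma$-smooth, $d^*$-dimensional surface. Put $\omega=\gamma/d^*$. For $\omega\le1/4$, we learn all two-time flow maps in polynomial time with squared error
$$(d/n)^{\frac{1+4\omega}{2+4\omega}}+n^{-\frac{1+8\omega}{4+8\omega}},$$
up to an arbitrarily small power of $n$. For $n=d^a$ with $a<4+8\omega$, we prove that low-degree polynomial estimators cannot improve the second exponent. We also determine the minimax rate, up to logarithms, for every $\omega$ and every polynomial relation between $n$ and $d$. Its exponent has infinitely many breakpoints. The two rates agree up to $n=d^{2+8\omega}$ and separate polynomially afterwards.

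## 1. Introduction

Flow-based generative models turn Gaussian noise into data by following an ordinary differential equation (ODE). A one-step generator learns the flow map of this ODE. Ding, Duan, Jiao, Li, Yang and Zhang [1] analyzed such a method, the characteristic generator. For a Gaussian smoothing of a law on a $d^*$-dimensional subspace of $\mathbb R^d$, they obtained the squared Wasserstein rate $n^{-4/(3(d^*+3))}$, with a constant depending on $d$.

They note two restrictions [1, Section 3.7]: the support is flat, and the theory concerns exact empirical risk minimizers, whatever these cost to compute. Yakovlev [2] removed the first, obtaining $d^{O(1)}n^{-2\gamma/(5\gamma+2d^*)}$ for $\gamma$-smooth surfaces, again by empirical risk minimization.

For fixed $d$, Gaussian mixtures with bounded centers can be learned at a nearly parametric rate [3]. The geometry of the support therefore affects the exponent only when $d$ grows. We ask:

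> *What is the best rate for learning characteristics on curved data, jointly in $n$ and $d$? How much of it can be reached in polynomial time?*

### 1.1. Contributions

(i) For $d^*\ge4\gamma$, we construct a polynomial-time estimator whose guarantee holds uniformly over all pairs of times, without early stopping (Theorem 3.1). Its two exponents exceed $1/2$ and $1/4$, however large $d^*$ is.

(ii) We prove a matching lower bound for estimators of degree up to $n^c$ (Theorem 3.2). This is a restricted model of computation, and is the usual form of evidence about polynomial time.

(iii) We find the minimax rate for all $d^*$ and $\gamma$ in three losses, including the time-averaged Wasserstein loss of [1] (Theorem 3.4).

### 1.2. Main Results

**Assumption 1.** The prior is $\mu_0=\mathcal N(0,I_d)$. The coefficients $\alpha_t,\beta_t$ are continuous on $[0,1]$, continuously differentiable on $(0,1)$ and monotone. They satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, and $\beta_t>0$ for $t>0$.

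**Assumption 2.** The target $\mu_1$ is the law of $RU+\sigma W$, where $R,\sigma>0$ are known, and $W\sim\mu_0$ is independent of $U\sim\nu=G_\sharp\tilde\nu$. Here $\tilde\nu$ is any law on $[0,1]^{d^*}$, and $G:[0,1]^{d^*}\to\mathbb R^d$ is *admissible*. This means that, in Euclidean norm, its partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $1$, and those of top order are $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant $1$.

The subspace model of [1] is the case $G(z)=Pz/R$ with $R=\sqrt{d^*}$. The hypothesis classes of [1] also use the value of $\sigma$.

Let $\mu_t$ be the law of $X_t=\alpha_tX_0+\beta_tX_1$, with $(X_0,X_1)\sim\mu_0\times\mu_1$. Let $g^*_{t,s}$ be the flow map of the velocity $\mathbb E[\dot X_t\mid X_t=x]$. An estimator $\hat g$ is built from $n$ independent draws from $\mu_1$. For fixed $T\in[1/2,1]$, our losses are
$$\mathcal U(\hat g)=\sup_{0\le t\le s\le1}\|\hat g_{t,s}-g^*_{t,s}\|^2_{L^2(\mu_t)},\qquad \mathcal W(\hat g)=W_2^2\big((\hat g_{0,1})_\sharp\mu_0,\mu_1\big),$$
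$$\mathcal D(\hat g)=\frac2{T^2}\int_0^T\!\!\int_t^TW_2^2\big((\hat g_{t,s})_\sharp\mu_t,\mu_s\big)\,ds\,dt .$$
Both $\mathcal W$ and $\mathcal D$ are at most $\mathcal U$.

**Theorem 1.1** (Informal version of Theorems 3.1, 3.2 and 3.4). *Let $\omega=\gamma/d^*\le1/4$ and $n=d^a$. The optimal exponents for the squared error of the flow map are those of Table 1. The last column is attained in polynomial time and cannot be improved by low-degree polynomials.*

*Table 1. Rates for learning characteristics.*

| Range of $a$ | Minimax rate | Polynomial-time rate |
|---|---|---|
| $[1,\ 2+8\omega]$ | $(d/n)^{\frac{1+4\omega}{2+4\omega}}$ | $(d/n)^{\frac{1+4\omega}{2+4\omega}}$ |
| $[2+8\omega,\ 3+4\omega]$ | $(d/n)^{\frac{1+4\omega}{2+4\omega}}$ | $n^{-\frac{1+8\omega}{4+8\omega}}$ |
| $[3+4\omega,\ 4+8\omega)$ | $d^{\frac{1+8\omega}{2+6\omega}}n^{-\frac{1+6\omega}{2+6\omega}}$ | $n^{-\frac{1+8\omega}{4+8\omega}}$ |

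For example, when $\gamma=2$ and $d^*=16$, our algorithm has rate $(d/n)^{3/5}+n^{-2/5}$, and the gap opens at $n=d^3$. The exponents of $n$ in [1] (flat case) and [2] are $4/57$ and $2/21$.

### 1.3. Preliminaries and Notations

The Euclidean norm of vectors, matrices and tensors is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. Constants $c,C$ may depend on $d^*,\gamma,R,\sigma$ and the interpolant, but not on $n$ or $d$. Throughout, $n\ge d$ and $n$ is large. The vectors $W,W_i$ are independent standard Gaussians.

Set $j_n=\lceil3\log n/\log\log n\rceil$. For every fixed $C$,
$$C^{j_n}=n^{o(1)},\qquad \sum_{j>j_n}C^j/\sqrt{j!}\le 1/n. \tag{1.1}$$
For disjoint sets of coordinates $E_1,\dots,E_j$, write $M(\nu)=\mathbb E_U[U_{E_1}\otimes\dots\otimes U_{E_j}]$.

### 1.4. Organization

Section 2 describes the algorithm, Section 3 states the rates, and Section 4 concludes. Related work and proofs are in the appendices.

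## 2. Learning Characteristics from Moments

### 2.1. Rescaled Characteristics

Put $\Delta_t=\alpha_t^2+\sigma^2\beta_t^2$ and $\rho_t=R\beta_t/\sqrt{\Delta_t}$. Then $\rho_t$ is nondecreasing from $0$ to $\bar\rho=R/\sigma$. Let $P_\rho$ be the law of $\rho U+W$, and let $m_\rho(y)=\mathbb E[U\mid\rho U+W=y]$. The velocity equals
$$\frac{\dot\Delta_t}{2\Delta_t}x+\sqrt{\Delta_t}\,\dot\rho_t\,m_{\rho_t}\big(x/\sqrt{\Delta_t}\big).$$
Hence
$$g^*_{t,s}(x)=\sqrt{\Delta_s}\,S_{\rho_t,\rho_s}\big(x/\sqrt{\Delta_t}\big), \tag{2.1}$$
where $S$ is the flow of $dy/d\rho=m_\rho(y)$. For every law $\nu$ on the unit ball,
$$\|m_\rho\|\le1,\qquad 0\preceq\nabla m_\rho(y)=\rho\,\mathrm{Cov}(U\mid y)\preceq\rho I. \tag{2.2}$$

Define
$$\Phi_j(u)=\frac{\bar\rho^{\,j}u^{\otimes j}}{\sqrt{j!}},\qquad\theta_j=\mathbb E_U\Phi_j(U),\qquad q_j(y)=\frac{\mathbb E\langle\theta_j,(y+\mathrm iW)^{\otimes j}\rangle}{\sqrt{j!}}.$$
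The density $f_\rho=dP_\rho/d\mu_0$ equals $\mathbb E_Ue^{\rho\langle U,y\rangle-\rho^2\|U\|^2/2}$. Its Hermite expansion gives
$$m_\rho=\frac{F_\rho}{f_\rho},\qquad f_\rho=\sum_{j\ge0}(\rho/\bar\rho)^jq_j,\qquad F_\rho=\frac1{\bar\rho}\sum_{j\ge1}(\rho/\bar\rho)^{j-1}\nabla q_j. \tag{2.3}$$
We therefore estimate the tensors $\theta_j$ for $j\le j_n$.

### 2.2. Moments of Four Features

Assume $\omega\le1/4$, fix $\delta>0$, and set
$$\varepsilon^2=\max\Big\{(d/n)^{\frac{1+4\omega}{2+4\omega}},\,n^{-\frac{1+8\omega}{4+8\omega}}\Big\},\qquad K=\lfloor\varepsilon^{-\frac2{1+4\omega}}\rfloor,\qquad r=\varepsilon^{-\frac2{1+8\omega}}.$$
These choices give
$$dK\le n\varepsilon^2,\qquad K^2\le r^3\le n\varepsilon^2,\qquad r^{4+8\omega}\le n,\qquad\varepsilon^2\le K^{-1-4\omega}\le4\varepsilon^2. \tag{2.4}$$

A *feature* is a map $\psi=B\Phi_j$, where $0\le j\le j_n$ and $B$ has orthonormal rows. The constant $1$ is a feature.

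Take four features $\psi^{(a)}=B^{(a)}\Phi_{j(a)}$ of total degree $j$. From a data point $X=RU+\sigma W$, form
$$y_i=X/\sigma+\sqrt j\,(W_i-\bar W),\qquad 1\le i\le j,$$
where $\bar W$ is the mean of $W_1,\dots,W_j$. Given $U$, the $y_i$ are independent with law $\mathcal N(\bar\rho U,jI)$. Thus
$$V=\Big(\prod_aj(a)!\Big)^{-1/2}\Big(\bigotimes_aB^{(a)}\Big)(y_1\otimes\dots\otimes y_j)$$
is unbiased for $\mathbb E_U\bigotimes_a\psi^{(a)}$. The *raw estimate* is the average of $V$ over a batch of $n'=\lfloor n/j_n^3\rfloor$ data points. Each execution of an estimation step below uses a fresh batch, and $O(j_n^2)$ batches suffice.

Regard a $k_1\times k_2\times k_3$ tensor $\Theta$ as a $k_1k_2\times k_3$ matrix. Let $\mathcal K$ consist of those $\Theta$ for which there are matrices $A,A'$ with
$$\begin{pmatrix}A&\Theta\\ \Theta^\top&A'\end{pmatrix}\succeq0,\qquad\operatorname{tr}A\le1,\qquad\operatorname{tr}A'\le1,\qquad A_{ab,a'b'}=A_{ab',a'b}.$$
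This set is convex and symmetric. It contains $x\otimes y\otimes z$ for unit vectors $x,y,z$: take $A=xx^\top\otimes yy^\top$ and $A'=zz^\top$.

**Algorithm 1** (Moment of four features, each of dimension at most $K$).

1. For each feature $\psi$, compute the symmetrized raw estimate of $\mathbb E_U\psi\psi^\top$. For $i=1,2,4,\dots$, the *block of index $i$* consists of the coordinates of $\psi$ along the eigenvectors ranked $i,\dots,2i-1$ in decreasing order of eigenvalue.
2. For each choice of one block per feature, order the indices as $i_1\ge\dots\ge i_4$, and put $p=i_1i_2i_3i_4$. Estimate the mean of the tensor product of these blocks as follows.
   - If $p>r^4$, use zero.
   - If $p\le K^2$, use the raw estimate.
   - Otherwise, merge the last two slots and project the raw estimate onto $n^{2\delta}p^{-\omega}\mathcal K$.
3. Assemble the results and project onto the ball of radius $e^{2\bar\rho^2}$.

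### 2.3. Feature Learning

We learn one feature $\psi_l=B_l\Phi_l$ of each degree, starting from $\psi_0=1$. Write $\Pi_l=B_l^\top B_l$, $\Pi_l^\perp=I-\Pi_l$ and $Q_l=\Pi_{l-1}\otimes\Pi_1-\Pi_l$. Let $\mathsf s_l$ move the first slot of a tensor to position $l$. We approximate $\theta_j$ by its projection together with the terms that are linear in the discarded directions:
$$\tilde\theta_j=\Pi_j\theta_j+\sum_{l=1}^j(Q_l\otimes\Pi_{j-l})\theta_j+\sum_{l=1}^j\mathsf s_l(\Pi_1^\perp\otimes\Pi_{j-1})\theta_j. \tag{2.5}$$

**Algorithm 2** (Moment tensors).

1. Let the rows of $B_1$ be the top $\min(K,d)$ eigenvectors of the empirical second moment matrix of the data.
2. For $l=2,\dots,j_n$, estimate the second moment matrix of $(B_{l-1}\otimes B_1)\Phi_l=l^{-1/2}\psi_{l-1}\otimes\psi_1$ by Algorithm 1, and symmetrize it. Let the rows of $C_l$ be its top $K$ singular vectors, or all of them if there are fewer. Set $B_l=C_l(B_{l-1}\otimes B_1)$.
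3. The terms of (2.5) are images of $\mathbb E_U\psi_j$, $\mathbb E_U[\psi_{l-1}\otimes\psi_1\otimes\psi_{j-l}]$ and $\mathbb E_U[\Phi_1\otimes\psi_{j-1}]$ under known linear contractions. Estimate the first two by Algorithm 1 and the last by its raw estimate. Substitution in (2.5) defines $\hat\theta_j$.

The tensors $\hat\theta_j$ are never written out. The recursion for $B_l$ evaluates their inner products with rank-one tensors in polynomial time.

### 2.4. The Generator

Draw $W_1,\dots,W_n$ once. Set $\hat q_0=1$, set $\hat q_j=0$ for $j>j_n$, and otherwise let
$$\hat q_j(y)=\frac1{n\sqrt{j!}}\sum_{k=1}^n\mathrm{Re}\,\langle\hat\theta_j,(y+\mathrm iW_k)^{\otimes j}\rangle.$$
Define $\hat f_\rho$ and $\hat F_\rho$ by (2.3). Let $\hat m_\rho$ be the projection of $\hat F_\rho/\hat f_\rho$ onto the unit ball, or zero where $\hat f_\rho\le0$. The map $\hat g_{t,s}$ is (2.1) with $S$ replaced by $n$ equal Euler steps for $\hat m$. As in [2], it is a single explicit map obtained by unrolling a solver.

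## 3. Convergence Rates Analysis

### 3.1. Analysis for the Polynomial-Time Generator

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $\omega\le1/4$. For every $\delta>0$, the generator of Section 2 can be trained and evaluated in time polynomial in $n$. For $n\ge\max(d,n_0(\delta))$,*
$$\mathbb E\,\mathcal U(\hat g)\le n^{C\delta}\Big\{(d/n)^{\frac{1+4\omega}{2+4\omega}}+n^{-\frac{1+8\omega}{4+8\omega}}\Big\},$$
*where $C$ does not depend on $\delta$.*

Time counts arithmetic operations and Gaussian draws. Eigendecompositions and the semidefinite programs, which are bounded and strictly feasible, need only inverse-polynomial accuracy. Their errors are absorbed in those of the estimated matrices, so the proofs treat them as exact.

### 3.2. Analysis for Low-Degree Estimators

Following Schramm and Wein [4], an estimator *has degree $D$* if it is a polynomial of degree at most $D$ in the $nd$ data coordinates. For an estimator of $g^*_{0,1}$, the coefficients are arbitrary elements of $L^2(\mu_0;\mathbb R^d)$.

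**Theorem 3.2.** *Let $\omega>0$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds whenever $n$ is large and $r:=\lceil n^{(1+\delta)/(4+8\omega)}\rceil\le d$. There is a prior on the targets of Assumption 2 under which:*

*(a) every estimator $\hat g$ of degree at most $n^c$ satisfies*
$$\mathbb E\|\hat g-g^*_{0,1}\|^2_{L^2(\mu_0)}\ge c\,n^{-(1+\delta)\frac{1+8\omega}{4+8\omega}};$$

*(b) for four fixed coordinate sets, $\mathbb E\|M(\nu)\|^2\asymp r^{-1-8\omega}$, and every estimator $\hat M$ of degree at most $n^c$ satisfies*
$$\mathbb E\|\hat M-M(\nu)\|^2\ge(1-C/r)\,\mathbb E\|M(\nu)\|^2.$$

The next statement connects (b) to generators that need not follow the characteristics.

**Proposition 3.3.** *Suppose Assumption 2 holds, and fix four disjoint coordinate sets. Given $w\in(0,c)$ and draws from a law $\hat\mu$ with $W_2(\hat\mu,\mu_1)\le w$, one can compute, in time polynomial in $d$ and $1/w$, a tensor that is within $Cw$ of $M(\nu)$ with probability at least $4/5$.*

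Suppose, then, that a polynomial-time sampler had squared Wasserstein risk polynomially below $n^{-(1+8\omega)/(4+8\omega)}$. With probability at least $3/4$, it would recover $M(\nu)$ with vanishing relative error. On that task, low-degree polynomials do asymptotically no better than the zero estimator.

### 3.3. Minimax Rates

For $N\ge1$, put
$$e(N)=N^{-1-2\omega}\prod_{i\ge0}\max(1,N/d^i)^{-2\omega}.$$
Let $N_*\ge1$ solve $dN/n=e(N)$, and set $\mathfrak r=dN_*/n$.

**Theorem 3.4.** *Let $\omega>0$ and $A\ge1$. There are $C$ and $d_0$ such that, for $d\ge d_0$, $d\le n\le d^A$ and each $\mathcal L\in\{\mathcal U,\mathcal W,\mathcal D\}$,*
$$\frac{\mathfrak r}{\log^Cn}\le\inf_{\hat g}\sup_{\mu_1}\mathbb E\,\mathcal L(\hat g)\le\mathfrak r\log^Cn.$$
*The supremum is over the targets of Assumption 2.*

To make this explicit, let $a_J=1+2J+\omega J(J+3)$. For $d^{a_{J-1}}\le n\le d^{a_J}$,
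$$\mathfrak r=\frac dn\Big(n\,d^{\,\omega J(J-1)-1}\Big)^{\frac1{2+2\omega(J+1)}}.$$
The cases $J=1,2$ give Table 1. In the $J$-th range, the hardest targets are separated by their moments of order $J+1$.

*Remark 3.5.* For linear $G$, one subspace suffices in Lemma B.1, and the remainder in Lemma E.3 vanishes. The same proof then gives risk at most $d\log^Cn/n$ in the subspace model of [1]. On curved supports, $\mathfrak r=d^{J+1}/n$ at $n=d^{a_J}$. So no bound $d^C\log^Cn/n$ holds for all $n$ and $d$, even for curves.

## 4. Conclusions and Future Work

We have determined the minimax exponent for learning characteristics on curved data in every polynomial regime. For $d^*\ge4\gamma$, we have located the sample size at which low-degree methods stop attaining it, and matched their limit with an algorithm.

The best polynomial-time exponent remains open for $d^*<4\gamma$, and for $n>d^{4+8\omega}$. We treat $R/\sigma$ as fixed, and our bounds deteriorate at least exponentially in it. Our generator has polynomial depth, and we do not show that a constant-depth network attains the same rate.

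## Outline of the Appendices

Appendix A discusses related work, and Appendix B collects auxiliary lemmas. Appendices C, D and E prove the results of Sections 3.1, 3.2 and 3.3.

## Appendix A. Related Work

### A.1. Error analysis on noisy low-dimensional data

The closest results on flow maps are [1, 2]. For scores, [5] obtains the exponent $2\gamma/(2\gamma+d^*)$ in the relaxed manifold model of Yakovlev and Puchkin. That model, also used in [2], has a uniform latent law, coordinatewise Hölder bounds and unknown noise level. These works give upper bounds for neural risk minimizers and do not determine the dependence on $d$.

Moment tensors were used in [6] to prove the squared Hellinger rate $d/n$ for mixtures with a bounded number of components. Our minimax argument uses the entropy method of [15], Abel–Goncharov interpolation and Maurey's sampling argument. Lemma E.1 adapts the proof of [14, Theorem 3.3].

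### A.2. Efficient algorithms and their limits

Quasi-polynomial algorithms for Gaussian mixtures appear in [7]. Recursive projection of moment tensors comes from [8, 9], and [9] uses it for polynomial-time density estimation of spherical mixtures with bounded centers. The set $\mathcal K$ encodes the Cauchy–Schwarz certificate of [10, 11]. The additions that give the exact exponent are the block decomposition in Algorithm 1, the sixth-moment bound (C.2), and the correction (2.5).

A hidden orthonormal frame also causes the computational gap in independent component analysis [12]. Our lower bound rests on the cumulant inequality of [4]. Turning asymptotic information into uniform bounds through the dependence on $1/r$ is in the spirit of [13].

## Appendix B. Supplemental Lemmas

**Lemma B.1.** *Let $G$ be admissible and $m\ge1$. There are at most $m$ linear subspaces of dimension at most $C$ such that every $u$ in the image of $G$ is within $Cm^{-\omega}$ of its projection $\pi_mu$ onto the nearest one.*

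*Consequently, for every feature $\psi$, the vector $\psi(U)$ is almost surely within $Cm^{-\omega}$ of a fixed subspace of dimension at most $m\log^Cn$.*

*Proof.* Cut the latent cube into $\lfloor m^{1/d^*}\rfloor^{d^*}$ equal cubes. For each, take the span of the Taylor coefficients of $G$ at its center. Taylor's theorem gives the first claim.

The map $\Phi_j$ is Lipschitz on the unit ball with constant $j\bar\rho^{\,j}/\sqrt{j!}\le C$. It maps each of the subspaces into a space of symmetric tensors of dimension at most $(j+1)^C$. This gives the second claim. ∎

**Lemma B.2.** *Let $n_1,\dots,n_J$ be positive integers and $N_l=n_1\cdots n_l$. There are functions $\chi_a:[0,1]^{d^*}\to[0,1]$, indexed by words $a=(a_1,\dots,a_l)$ with $1\le l\le J$ and $a_i\le n_i$, such that:*

- *words of equal length have disjoint supports;*
- *$\chi_a$ attains the value $1$, and equals $1$ on the supports of all extensions of $a$;*
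- *$\int\chi_a^2\ge c_J/N_{|a|}$;*
- *$G=c_J\sum_aN_{|a|}^{-\omega}\chi_aw_a$ is admissible whenever all $\|w_a\|\le2$.*

*Proof.* Fix a smooth bump supported inside the unit cube and equal to $1$ on its middle half. At level $l$, divide the middle half of each cube of the preceding level into $\lceil n_l^{1/d^*}\rceil^{d^*}$ equal cubes. Keep $n_l$ of them, and place a rescaled bump on each.

The side $\lambda$ at level $l$ is at least $4^{-l}N_l^{-1/d^*}$. A sum of disjoint bumps of side $\lambda$ and amplitude at most $\lambda^\gamma$ has bounded $\gamma$-Hölder norm. Summing over the $J$ levels proves the last property. ∎

**Lemma B.3.** *For a polynomial $q$ of degree at most $j$, where $j\ge1$, put*
$$q^\sharp(y)=\sup_{\|v\|\le\bar\rho+1}\big(|q(y+v)|+\|\nabla q(y+v)\|\big).$$
*Then $\|q^\sharp\|_{L^2(\mu_0)}\le C^j\|q\|_{L^2(\mu_0)}$.*

*Proof.* The Hermite expansion gives $\mathbb E\|\nabla^kq(W)\|^2\le j^k\,\mathbb Eq(W)^2$. By Taylor's formula, the ratio of the two norms is at most $(1+\sqrt j)\sum_k(\bar\rho+1)^kj^{k/2}/k!\le C^j$. ∎

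**Lemma B.4** ([16, Theorem A.1], with symmetrization). *Let $A_t$ be independent symmetric $k\times k$ random matrices and $q\ge2$. Put $\lambda=q+\log(k+2)$ and $b=(\mathbb E\max_t\|A_t\|_{\rm op}^q)^{1/q}$. Then $(\mathbb E\|\sum A_t\|^q_{\rm op})^{1/q}$ is at most*

- *$C(\|\sum\mathbb EA_t\|_{\rm op}+\lambda b)$ if all $A_t\succeq0$;*
- *$C(\lambda^{1/2}\|\sum\mathbb EA_t^2\|_{\rm op}^{1/2}+\lambda b)$ if all $\mathbb EA_t=0$.*

## Appendix C. Proof of Results in Section 3.1

In this appendix, $x\lesssim y$ means $x\le n^{C\delta}y$ for $n\ge n_0(\delta)$. Each batch is analyzed conditionally on the earlier ones.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_U\psi\psi^\top$ for a feature $\psi$. Lemma B.1 gives the first of the following bounds, and monotonicity gives the others:
$$\sum_{i>k}\lambda_i\le n^{o(1)}k^{-2\omega},\qquad\lambda_k\le n^{o(1)}k^{-1-2\omega},\qquad\sum_{i>k}\lambda_i^2\le n^{o(1)}k^{-1-4\omega}. \tag{C.1}$$

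**Lemma C.1.** *Let $\bar\Theta$ be the raw estimate of a tensor $\Theta$ with at most $n$ entries, and let $\mathbf W$ be a standard Gaussian tensor of the same shape. For every seminorm $|\cdot|_*$ and fixed $q\ge2$,*
$$(\mathbb E|\bar\Theta-\Theta|_*^q)^{1/q}\le n^{-1/2+o(1)}\,\mathbb E|\mathbf W|_*.$$

*Proof.* Conditional independence and the inequality $j^j\le(4e)^j\prod_aj(a)!$ give
$$\mathbb E[VV^\top\mid U]\preceq\frac{(j+\bar\rho^2)^j}{\prod_aj(a)!}I\preceq C^jI.$$
Given $U$, the vector $V$ is a polynomial of degree $j\le4j_n$ in Gaussian variables. Hypercontractivity therefore yields $(\mathbb E\|V\|^{q'})^{1/q'}\le(Cq')^{j/2}\sqrt n$ for all $q'\ge2$. Taking $q'$ arbitrarily large, we see that $\max_t\|V_t\|^2$ is at most $n^{1+o(1)}$ in $L^q$. By Lemma B.4, so is $\lambda=\|\sum_tV_tV_t^\top\|_{\rm op}$.

Symmetrization bounds the quantity in the lemma by $C/n'$ times the $L^q$ norm of $|\sum_t\zeta_tV_t|_*$, where the $\zeta_t$ are independent standard normals. Given the $V_t$, this sum is Gaussian with covariance at most $\lambda I$. By Jensen's inequality and the equivalence of Gaussian moments, its seminorm has conditional $L^q$ norm at most $C_q\sqrt\lambda\,\mathbb E|\mathbf W|_*$. ∎

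**Lemma C.2.** *If $k_1,k_2,k_3\le\sqrt p$ and $k_1k_2k_3\le p\le n$, then $\mathbb E\sup_{\Theta\in\mathcal K}\langle\mathbf W,\Theta\rangle\lesssim p^{1/4}$.*

*Proof.* The block constraint gives $\Theta=A^{1/2}ZA'^{1/2}$ with $\|Z\|_{\rm op}\le1$. Hence $\langle\mathbf W,\Theta\rangle^2\le\langle\mathbf W\mathbf W^\top,A\rangle$.

For each of the $k_3$ slices $w\in\mathbb R^{k_1\times k_2}$ of $\mathbf W$, define the symmetric matrix $H(w)_{ab,a'b'}=w_{ab'}w_{a'b}$. The last constraint on $A$ gives
$$\langle\mathbf W\mathbf W^\top,A\rangle=\Big\langle\sum_wH(w),A\Big\rangle\le\Big\|\sum_wH(w)\Big\|_{\rm op}.$$
Direct multiplication shows that $H(w)^2=ww^\top\otimes w^\top w$, so $\|H(w)\|_{\rm op}=\|w\|_{\rm op}^2$. Wick's formula gives $\mathbb EH(w)=I$ and $\mathbb EH(w)^2=(k_1k_2+2)I$. By Lemma B.4 and the standard bound on norms of Gaussian matrices,
$$\mathbb E\Big\|\sum_wH(w)\Big\|_{\rm op}\lesssim k_3+\sqrt{k_1k_2k_3}+k_1+k_2\le4\sqrt p.\qquad∎$$

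**Lemma C.3.** *Algorithm 1 has mean squared error $\lesssim\varepsilon^2$.*

*Proof. Step 1. Covariance of a block.* By (2.4), $\sqrt{K/n}\le K^{-1-2\omega}$. Apply Lemma C.1 with the operator norm and large $q$. With probability $1-O(n^{-2})$, the four matrices in step 1 have operator norm error at most $n^\delta K^{-1-2\omega}$. Because of the final projection, the complementary event contributes $O(n^{-2})$ to the risk.

On the good event, Weyl's inequality and (C.1) show that a block $b$ of index $i$ satisfies
$$\|\mathbb E_Ubb^\top\|_{\rm op}\le3n^\delta i^{-1-2\omega}.$$

*Step 2. Sixth moment of a block.* A block is itself a feature. For dyadic $m\le i$, it lies within $h_m=Cm^{-\omega}$ of a subspace of dimension $m\log^Cn$. We may take $C$ so large that $\|b\|\le2h_1$ always.

On the event $\|b\|>2h_m$, the projection of $b$ on that subspace has norm at least $\|b\|/2$. By Step 1,
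$$\mathbb E_U\big[\|b\|^2;\ \|b\|>2h_m\big]\le n^{\delta+o(1)}m\,i^{-1-2\omega}.$$
Split according to the events $2h_m<\|b\|\le2h_{m/2}$. Since $\omega\le1/4$,
$$\mathbb E_U\|b\|^6\le(2h_i)^6+n^{\delta+o(1)}\sum_{m\le i\ \mathrm{dyadic}}m^{1-4\omega}i^{-1-2\omega}\le n^{2\delta}i^{-6\omega}. \tag{C.2}$$

*Step 3. The three cases.* Let $\Theta=\mathbb E_U[b_1\otimes\dots\otimes b_4]$.

Suppose $p>r^4$. We use $\|\mathbb E[x\otimes y]\|^2\le\|\mathbb Exx^\top\|_{\rm op}\mathbb E\|y\|^2$ with $x=b_1$. Hölder's inequality, (C.2) and $i_1\ge p^{1/4}$ give
$$\|\Theta\|^2\lesssim i_1^{-1}p^{-2\omega}\le p^{-1/4-2\omega}\le r^{-1-8\omega}=\varepsilon^2.$$

Suppose $p\le K^2$. Lemma C.1 gives mean squared error $\lesssim p/n\le\varepsilon^2$.

In the remaining case, $i_1,i_2\le K<\sqrt p$ and $i_3i_4\le\sqrt p$, while $p\le r^4\le n$. By (C.2), $\mathbb E_U\prod_a\|b_a\|\le\tau:=n^{2\delta}p^{-\omega}$, so $\Theta\in\tau\mathcal K$. The projection $\hat\Theta$ of the raw estimate therefore satisfies
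$$\|\hat\Theta-\Theta\|^2\le\langle\bar\Theta-\Theta,\hat\Theta-\Theta\rangle\le2\tau\sup_{\Theta'\in\mathcal K}\langle\bar\Theta-\Theta,\Theta'\rangle.$$
By Lemmas C.1 and C.2 and (2.4), the expectation is
$$\lesssim p^{1/4-\omega}n^{-1/2}\le r^{1-4\omega}r^{-2-4\omega}=\varepsilon^2.$$
There are $O(\log^4n)$ choices of blocks, which completes the proof. ∎

**Lemma C.4.** *For $1\le j\le j_n$, $\mathbb E\|\hat\theta_j-\theta_j\|^2\lesssim\varepsilon^2$.*

*Proof.* Lemmas C.1 and C.3 and $dK/n\le\varepsilon^2$ give $\mathbb E\|\hat\theta_j-\tilde\theta_j\|^2\lesssim\varepsilon^2$. It remains to compare $\tilde\theta_j$ with $\theta_j$.

For a vector-valued function $x$ of $U$, and an independent copy $U'$, put
$$\|x\|_\diamond^4=\|\mathbb E_Uxx^\top\|^2=\mathbb E_{U,U'}\langle x(U),x(U')\rangle^2.$$
Then $\|x\|_\diamond$ is the Schatten 4-norm of the operator $\phi\mapsto\mathbb E_U[\phi x]$ on $L^2(\nu)$, so it obeys the triangle inequality. The last expression also gives
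$$\|\mathbb E_U[x\otimes y]\|\le\|x\|_\diamond\|y\|_\diamond,\qquad\|x\otimes y\|_\diamond\le\|x\|_\diamond\sup\|y\|. \tag{C.3}$$

*Step 1. The discarded parts.* Set $x_l=\Pi_l^\perp\Phi_l$ and $z_l=Q_l\Phi_l$, so that $x_0=z_1=0$. We claim that
$$\mathbb E\|x_l\|_\diamond^4+\mathbb E\|z_l\|_\diamond^4\lesssim\varepsilon^2. \tag{C.4}$$

If $K\ge d$, then $x_1=0$. Otherwise let $\Sigma=\mathbb E_U\Phi_1\Phi_1^\top$, and let $\zeta$ be the operator norm error of the empirical estimate of $\mathbb EXX^\top/\sigma^2=\Sigma+I$. Sub-Gaussian covariance estimation gives $\mathbb E\zeta^2\lesssim d/n\le K^{-2-4\omega}$. The matrix $\Pi_1^\perp\Sigma\Pi_1^\perp$ has operator norm at most $\lambda_{K+1}+2\zeta$ and trace at most $\sum_{i>K}\lambda_i+2K\zeta$. Their product bounds $\|x_1\|_\diamond^4$, and by (C.1) it has expectation $\lesssim K^{-1-4\omega}$.

For $l\ge2$, let $\Sigma$ be the matrix estimated in step 2 of Algorithm 2, and $\hat\Sigma$ its estimate. The Eckart–Young theorem gives
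$$\|z_l\|_\diamond^2\le2\|\hat\Sigma-\Sigma\|+\Big(\sum_{i>K}\lambda_i(\Sigma)^2\Big)^{1/2}.$$
So Lemma C.3 and (C.1) prove the claim for $z_l$. Finally,
$$x_l=l^{-1/2}\big(x_{l-1}\otimes\Phi_1+\Pi_{l-1}\Phi_{l-1}\otimes x_1\big)+z_l.$$
Iterating with (C.3) costs a factor $C^{j_n}=n^{o(1)}$. This proves (C.4).

*Step 2. Telescoping.* We have the exact identity
$$\theta_j=\Pi_j\theta_j+\sum_{l=1}^j(Q_l\otimes I)\theta_j+\sum_{l=1}^j(\Pi_{l-1}\otimes\Pi_1^\perp\otimes I)\theta_j.$$
Since $\theta_j$ is symmetric, applying $\Pi_1^\perp$ in slot $l$ gives $\mathsf s_l(\Pi_1^\perp\otimes I)\theta_j$. Hence $\theta_j-\tilde\theta_j$ is a sum of $3j$ terms. Up to permutations of slots and scalars of modulus at most one, they are
$$\mathbb E_U[z_l\otimes x_{j-l}],\qquad\mathbb E_U[x_{l-1}\otimes x_1\otimes\Phi_{j-l}],\qquad\mathbb E_U[x_1\otimes x_{j-1}].$$
Each contains two discarded factors. By (C.3), (C.4) and Cauchy–Schwarz, each has expected squared norm $\lesssim\varepsilon^2$. ∎

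*Proof of Theorem 3.1.* All stored matrices have polynomial size, and all tensors of high order are evaluated on rank-one tensors only. This gives the running time.

The linear map $\theta_j\mapsto q_j$ is a contraction into $L^2(\mu_0)$. Also $\mathbb E|\langle\Theta,(W_1+\mathrm iW_2)^{\otimes j}\rangle|^2\le2^jj!\|\Theta\|^2$ for every tensor $\Theta$. Therefore, for $1\le j\le j_n$,
$$\mathbb E\|\hat q_j-q_j\|^2_{L^2(\mu_0)}\le\mathbb E\|\hat\theta_j-\theta_j\|^2+2^jn^{-1}\mathbb E\|\hat\theta_j\|^2\lesssim\varepsilon^2.$$

Distinguishing whether $|\hat f_\rho-f_\rho|\ge f_\rho/2$, we obtain the pointwise bound
$$\|\hat m_\rho-m_\rho\|\le4\big(\|\hat F_\rho-F_\rho\|+|\hat f_\rho-f_\rho|\big)/f_\rho.$$
With $\bar u=\mathbb E_UU$, Jensen's inequality gives $f_\rho(y)\ge e^{\rho\langle\bar u,y\rangle-\rho^2/2}$. Thus
$$\Xi:=\sup_{\rho\le\bar\rho,\ \|y-W\|\le\bar\rho}\|\hat m_\rho(y)-m_\rho(y)\|\le\min\Big\{2,\ Ce^{\bar\rho|\langle\bar u,W\rangle|}\sum_{j\ge1}(\hat q_j-q_j)^\sharp(W)\Big\}.$$
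The event $|\langle\bar u,W\rangle|>\sqrt{2\log n}$ has probability at most $2/n$. Outside it, the exponential factor is $n^{o(1)}$. Lemma B.3, with (1.1) for the terms $j>j_n$, now gives $\mathbb E\,\Xi^2\lesssim\varepsilon^2$.

Start the exact and the numerical trajectories at $\rho_tU+W$. Both have speed at most one, so both stay within $\bar\rho$ of $W$. Since $\partial_\rho m_\rho(y)=\mathrm{Cov}(U,\langle U,y\rangle-\rho\|U\|^2\mid y)$, the exact trajectory has acceleration at most $\|W\|+3\bar\rho$. With step $\eta\le\bar\rho/n$, (2.2) shows that the distances $e_k$ between the trajectories satisfy
$$e_{k+1}\le(1+\bar\rho\eta)e_k+\eta\,\Xi+\eta^2(\|W\|+3\bar\rho).$$
Hence $e_n\le C\big(\Xi+(1+\|W\|)/n\big)$, uniformly in $t$ and $s$. Taking second moments gives $\mathbb E\,\mathcal U(\hat g)\lesssim\varepsilon^2$. ∎

## Appendix D. Proof of Results in Section 3.2

Let $r$ be as in Theorem 3.2. Let $O$ be a Haar orthogonal matrix on the first $r$ coordinates, with columns $o_1,\dots,o_r$. The prior takes $\nu$ uniform on the $2r$ points $\pm ho_i$, where $h=c_1(2r)^{-\omega}$. Lemma B.2 with $J=1$ shows that these targets satisfy Assumption 2.

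The data, divided by $\sigma$, are
$$Y_t=\bar\rho hr^{-1/2}\xi_t+W_t,\qquad\xi_t=\sqrt r\,s_to_{i_t},\qquad 1\le t\le n,$$
with independent uniform signs $s_t$ and indices $i_t$. Let $\xi_0$ be one more such vector, and put
$$x=\mathbb E[\xi_{0,1}\xi_{0,2}\xi_{0,3}\xi_{0,4}\mid O].$$

We use the following representation. For fixed $p$, the first $p$ coordinates of $(\sqrt r\,o_i)_{i\le r}$ are jointly distributed as
$$(\Sigma_r^{-1/2}w_i)_{i\le r},\qquad\Sigma_r=\frac1r\sum_iw_iw_i^\top, \tag{D.1}$$
where the $w_i$ are independent with law $\mathcal N(0,I_p)$.

**Lemma D.1.** *Let $\kappa$ be the joint cumulant of $x,\xi_{t_1,a_1},\dots,\xi_{t_m,a_m}$. Suppose that $t_1,\dots,t_m\ge1$ take $\ell$ distinct values, that $m\ge4$, and that $r\ge3(m+4)^2$. Then $|\kappa|\le m^{Cm}r^{-\ell}$.*

*Proof.* By permutation invariance we may assume that all $a_j\le m+4$. We fix the indices and regard $\kappa$ as a function of $z=1/r$.

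*Step 1. Analyticity.* Replacing $x$ by $\xi_{0,1}\xi_{0,2}\xi_{0,3}\xi_{0,4}$ changes none of the moments that enter $\kappa$. Each such moment vanishes unless every sample index occurs an even number of times. In that case it involves $2k\le m+4$ entries, and the orthogonal Weingarten formula [17] expresses it as
$$\sum_{\pi,\pi'}\mathbf 1\{\pi\text{ pairs equal coordinates}\}\ \Pr\{\pi'\text{ pairs equal column indices}\}\ \big(\Gamma(z)^{-1}\big)_{\pi\pi'}.$$
Here $\pi,\pi'$ range over the pairings of $2k$ points, and $\Gamma(z)_{\pi\pi'}=z^{k-\mathrm{loops}(\pi\cup\pi')}$. The probability is a nonnegative integer power of $z$.

A pairing with $k-\mathrm{loops}=j$ is obtained from $\pi$ by $j$ transpositions, so there are at most $(2k)^{2j}$ of them. On the complex disc $|z|\le z_0=1/(3(m+4)^2)$, the absolute row sums of $\Gamma-I$ are therefore at most $1/2$. Those of $\Gamma^{-1}$ are at most $2$.

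Each moment thus extends analytically to the disc, with modulus at most $2(2k-1)!!$. By the moment–cumulant formula, $\kappa=H(1/r)$ for an analytic function $H$ with $|H|\le m^{Cm}$ on the disc.

*Step 2. Order of vanishing.* In this step $r\to\infty$, and constants may depend on $m$. Condition on $O$ and apply the law of total cumulance [18, Chapter 2]. The samples are conditionally independent, and $x$ is a function of $O$. So $\kappa$ is a finite sum of joint cumulants with at least $\ell+1$ arguments each. Every argument is either $x$ or a conditional cumulant of entries of a single $\xi_t$.

By (D.1), these arguments have the form $\phi(\bar\zeta)$. Here $\bar\zeta$ is the mean over $i\le r$ of a fixed vector of monomials in $w_i$. The function $\phi$ does not depend on $r$ and is smooth near $\mathbb E\bar\zeta$. Moreover $|\phi(\bar\zeta)|\le Cr^m$, because $|\xi_{t,a}|\le\sqrt r$.

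We have $\bar\zeta-\mathbb E\bar\zeta=O(r^{-1/2})$ in every $L^q$. Replacing $\phi$ by its Taylor polynomial of degree $2\ell$ therefore causes an error $O(r^{-\ell})$ in every $L^q$.

For polynomials, apply the Leonov–Shiryaev formula for cumulants of products [18, Chapter 3]. It gives a sum, over partitions that connect all the arguments, of products of cumulants of coordinates of $\bar\zeta$. A block of size $b$ contributes $O(r^{1-b})$. Connecting at least $\ell+1$ arguments forces $\sum(b-1)\ge\ell$. Hence $H(1/r)=O(r^{-\ell})$.

*Step 3. Conclusion.* The function $H$ has a zero of order at least $\ell$ at the origin. The Schwarz lemma gives $|H(1/r)|\le m^{Cm}(rz_0)^{-\ell}$, and $z_0^{-\ell}\le m^{Cm}$. ∎

*Proof of Theorem 3.2. Step 1. One moment.* We use [4, Theorem 2.2]. If $Y=Z+W$, with standard Gaussian noise $W$ independent of $(x,Z)$, then every polynomial $\phi$ of degree at most $D$ satisfies
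$$\mathbb E(\phi(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\mathbf a|\le D}\kappa_{\mathbf a}^2/\mathbf a!.$$
Here $\kappa_{\mathbf a}$ is the joint cumulant of $x$ and the entries of $Z$, taken with multiplicities $\mathbf a$. The theorem is stated for $x$ a function of $Z$. Applying it to $\mathbb E[x\mid Z]$ gives this form.

We have $\mathbb Ex=0$, and two further families of cumulants vanish.

- A cumulant vanishes unless every sample that occurs does so at least four times. Odd multiplicities are excluded by the sign $s_t$. For multiplicity two, note that $\mathbb E[\xi_t\mid O]=0$ and $\mathbb E[\xi_t\xi_t^\top\mid O]=I_r$. All mixed moments then factor as if those two entries were independent of the other variables.
- A cumulant vanishes unless every coordinate occurs an even number of times in $(1,2,3,4,a_1,\dots,a_m)$. This follows by changing the sign of a row of $O$.

The first restriction gives $\ell\le m/4$. The second leaves at most $m^{Cm}r^{m/2-2}$ coordinate tuples. There are at most $n^\ell m^m$ sample tuples with $\ell$ distinct values.

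Take $D=n^c$ with $c$ small, so that $r\ge3(D+4)^2$. Since $n\ge r^2$, Lemma D.1 gives
$$\sum_{\mathbf a}\frac{\kappa_{\mathbf a}^2}{\mathbf a!}\le\sum_{m=4}^Dm^{Cm}\Big(\frac{\bar\rho^2h^2}r\Big)^mr^{m/2-2}\Big(\frac n{r^2}\Big)^{m/4}=r^{-2}\sum_{m=4}^Dm^{Cm}\Big(\frac{n\bar\rho^8h^8}{r^4}\Big)^{m/4}.$$
We have $nh^8r^{-4}\le Cn^{-\delta}$. For $c$ small enough, the right side is at most $r^{-2}$.

Next we bound $\mathbb Ex^2$ from below. By (D.1), $x$ is the $(1,2,3,4)$ entry of $(\Sigma_r^{-1/2})^{\otimes4}$ applied to $r^{-1}\sum_iw_i^{\otimes4}$. The Gaussian mean of this tensor contributes three products of two off-diagonal entries of $\Sigma_r^{-1}$, which are $O_P(1/r)$. Therefore
$$x=r^{-1}\sum_iw_{i1}w_{i2}w_{i3}w_{i4}+O_P(1/r).$$
The central limit theorem and Fatou's lemma give $\liminf r\,\mathbb Ex^2\ge1$. Thus
$$\mathbb E(\phi(Y)-x)^2\ge(1-C/r)\,\mathbb Ex^2.$$

*Step 2. Proof of (b).* Take disjoint $E_1,\dots,E_4\subset\{1,\dots,r\}$ of size $\lfloor r/4\rfloor$. After a permutation of coordinates, each entry of $M(\nu)$ is $h^4r^{-2}x$. Summing Step 1 over the entries gives the inequality in (b), and also $\mathbb E\|M(\nu)\|^2\ge ch^8/r$. Conversely, $\|M(\nu)\|^2\le\|\mathbb E_UU^{\otimes4}\|^2=h^8/r$.

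*Step 3. Proof of (a).* Fix $O$. All $L^q$ norms in this step are over $z\sim\mu_0$, and $z^{(i)}=\langle o_i,z\rangle$. We have
$$f_\rho(z)=\frac{e^{-\rho^2h^2/2}}r\sum_i\cosh(\rho hz^{(i)}),\qquad F_\rho(z)=\frac{he^{-\rho^2h^2/2}}r\sum_i\sinh(\rho hz^{(i)})\,o_i.$$
So $f_\rho\ge c$, and both $f_\rho-1$ and $F_\rho$ have $L^4$ norm at most $Ch^2r^{-1/2}$. It follows that $\|m_\rho-F_\rho\|_{L^2}\le Ch^4/r$.

Let $y_\rho=S_{0,\rho}(z)$. Grönwall's inequality gives $\|y_\rho-z\|\le C\int_0^{\bar\rho}\|m_{\rho'}(z)\|\,d\rho'$, which is at most $Ch^2r^{-1/2}$ in $L^4$. For $\|y-z\|\le\bar\rho$,
$$\|\nabla m_\rho(y)\|_{\rm op}\le\rho\,\|\mathbb E[UU^\top\mid y]\|_{\rm op}\le Ch^2r^{-1}\max_i\cosh(\bar\rho z^{(i)}).$$
The right side is at most $Ch^2r^{-3/4}$ in $L^4$. Combining these bounds,
$$\|g^*_{0,1}-\bar g\|_{L^2}\le Ch^4/r,\qquad\bar g(z)=\sigma\Big(z+\int_0^{\bar\rho}F_\rho(z)\,d\rho\Big).$$

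For $g\in L^2(\mu_0;\mathbb R^d)$, set $\Lambda g=\mathbb E_z[g(z)_{E_1}\otimes z_{E_2}\otimes z_{E_3}\otimes z_{E_4}]$. By Bessel's inequality, $\Lambda$ is a contraction. Since $F_\rho(z)=\mathbb E_U[Ue^{\rho\langle U,z\rangle-\rho^2\|U\|^2/2}]$, we have $\Lambda F_\rho=\rho^3M(\nu)$. Hence $\Lambda\bar g=\sigma\bar\rho^4M(\nu)/4$.

If $\hat g$ has degree at most $D$, so does $\Lambda\hat g$. Part (b) yields
$$(\mathbb E\|\hat g-g^*_{0,1}\|_{L^2}^2)^{1/2}\ge ch^4r^{-1/2}-Ch^4r^{-1}.$$
As $h^8/r\asymp r^{-1-8\omega}$, this proves (a). ∎

*Proof of Proposition 3.3.* Couple $Y\sim P_{\bar\rho}$ with a draw $\sigma Y'$ from $\hat\mu$ so that $\mathbb E\|Y-Y'\|^2\le w^2/\sigma^2$. Let $Y''=Y'$ if $\|Y-Y'\|\le1$, and $Y''=Y$ otherwise. Then $\Pr(Y''\ne Y')\le w^2/\sigma^2$.

Write $\mathsf v(y)=y_{E_1}\otimes\dots\otimes y_{E_4}$. For a unit tensor $\Theta$, the polynomial $q=\langle\Theta,\mathsf v\rangle$ has unit norm in $L^2(\mu_0)$. With $Y=\bar\rho U+W$,
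$$|q(Y'')|\le q^\sharp(W),\qquad|q(Y'')-q(Y)|\le q^\sharp(W)\|Y'-Y\|.$$
By Lemma B.3, $\mathsf v(Y'')$ has covariance at most $CI$, and its mean is within $Cw$ of $\bar\rho^4M(\nu)$.

By [19, Theorem 3.2], the mean of a law with covariance at most $CI$ can be estimated within $O(\sqrt\eta)$, with probability $9/10$, from polynomially many $\eta$-corrupted samples in polynomial time. Apply this to the draws of $\mathsf v(Y')$, with $\eta=10w^2/\sigma^2$. By Markov's inequality, the corrupted fraction exceeds $\eta$ with probability at most $1/10$. ∎

## Appendix E. Proof of Results in Section 3.3

Here constants may also depend on $A$. In Lemmas E.1 and E.2, $\nu$ and $\nu'$ are arbitrary laws on the unit ball, and primes mark objects attached to $\nu'$.

**Lemma E.1.** *Let $\mathsf H(\rho)=\mathrm{KL}(P_\rho\|P'_\rho)$. Then $\mathsf H(\rho)/\rho^c$ is nondecreasing on $(0,\bar\rho]$. The flow maps of $\nu'$, used as estimators for $\nu$, have loss $\mathcal U\le C\,\mathsf H(\bar\rho)$.*

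*Proof.* The two continuity equations, and the identity $\nabla\log(f_\rho/f'_\rho)=\rho(m_\rho-m'_\rho)$, give
$$\dot{\mathsf H}(\rho)=\rho\,\|m_\rho-m'_\rho\|^2_{L^2(P_\rho)}.$$
By (2.2), $P'_\rho$ is an $e^{\bar\rho^2/2}$-Lipschitz image of $\mu_0$. It therefore satisfies a logarithmic Sobolev inequality, which here reads $\mathsf H\le C\rho\dot{\mathsf H}$. This proves the first claim.

If $\nu\ne\nu'$, the same inequality gives $\|m_\rho-m'_\rho\|_{L^2(P_\rho)}\le C\dot{\mathsf H}/\sqrt{\mathsf H}$. The integral over $[0,\bar\rho]$ is at most $C\sqrt{\mathsf H(\bar\rho)}$. Grönwall's inequality along the characteristics of $\nu$ gives the second claim. ∎

**Lemma E.2.** *Fix $j$ disjoint coordinate sets. For every measurable family of maps $g$ and $\mathcal L\in\{\mathcal W,\mathcal D\}$,*
$$\|M(\nu)-M(\nu')\|^2\le C_j\big(\mathcal L_\nu(g)+\mathcal L_{\nu'}(g)\big).$$

*Proof.* Let $\mathsf h(\rho)$ be the Hellinger distance between $P_\rho$ and $P'_\rho$. For a unit tensor $\Theta$, the function $\langle\Theta,y_{E_1}\otimes\dots\otimes y_{E_j}\rangle$ has mean $\rho^j\langle\Theta,M(\nu)\rangle$ and second moment at most $(1+\rho^2)^j$ under $P_\rho$. Cauchy–Schwarz gives
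$$\rho^j\|M(\nu)-M(\nu')\|\le C_j\,\mathsf h(\rho).$$

Fix $t\le s$, put $w=W_2((g_{t,s})_\sharp\mu_t,\mu_s)$, and define $w'$ likewise. Consider the channel $x\mapsto(g_{t,s}(x)/\sqrt{\Delta_s}+W)/\sqrt2$. By convexity of relative entropy, it sends $\mu_t$ to a law within Hellinger distance $Cw$ of $P_{\rho_s/\sqrt2}$. Data processing yields
$$\mathsf h(\rho_s/\sqrt2)\le\mathsf h(\rho_t)+C(w+w'). \tag{E.1}$$
Taking $(t,s)=(0,1)$ settles the case of $\mathcal W$.

The quantity $\mathsf h^2$ is equivalent, up to absolute constants, to the sum of the relative entropies of $P_\rho$ and $P_\rho'$ with respect to their midpoint. That midpoint corresponds to $(\nu+\nu')/2$. By Lemma E.1, there is $t_0\in(0,1/4)$ such that $\mathsf h(\rho_t)\le\frac12\mathsf h(\rho_s/\sqrt2)$ for $t\le t_0$ and $s\in[1/4,1/2]$. Insert this in (E.1), square, and integrate over that rectangle to settle the case of $\mathcal D$. ∎

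**Lemma E.3.** *There are at most $\exp(dN_*\log^Cn)$ targets $\mu^k$ satisfying Assumption 2 such that every target has $\min_k\mathrm{KL}(\mu_1\|\mu^k)\le C\mathfrak r$.*

*Proof. Step 1. Reduction to moments.* Let $\Phi=(\Phi_j)_{j\ge0}$, so that $\langle\Phi(u),\Phi(v)\rangle=e^{\bar\rho^2\langle u,v\rangle}$. Let $\bar u$ be the mean of $\nu'$. We use $\mathrm{KL}\le\chi^2$, the bound $f'_{\bar\rho}(y)\ge ce^{\bar\rho\langle\bar u,y\rangle}$, and a Gaussian integral:
$$\mathrm{KL}(\mu_1\|\mu_1')\le C\Big\|\int\Phi(u)\langle\Phi(u),\Phi(-\bar u)\rangle\,d(\nu-\nu')\Big\|^2\le C\Big\|\int\Phi\otimes\Phi\,d(\nu-\nu')\Big\|^2.$$
The last squared norm equals $\sum_j2^j\|\theta_j-\theta_j'\|^2$.

Put $\Psi=(2^{j/2}\Phi_j)_{j\le j_n}$. By (1.1), it suffices to cover the set of vectors $\mathbb E_U\Psi(U)$ at radius $C\sqrt{\mathfrak r}$. Doubling the radius moves the centers into that set. On the unit ball, the derivatives of $\Psi$ of each fixed order are bounded, as multilinear maps, independently of $n$ and $d$.

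*Step 2. An expansion across scales.* Write $N=N_*$, and let $J\ge1$ be the least integer with $N\le d^J$. Put $k_0=N$, and $k_i=N/d^{i-1}$ for $1\le i\le J$.

Let $p_i=\pi_{k_i}U$ be given by Lemma B.1. Then $\|U-p_i\|\le h_i=Ck_i^{-\omega}$, and $h_i$ is nondecreasing in $i$. With independent uniform variables $\tau_i\in[0,1]$, define
$$u_0=U,\qquad v_i=u_i-p_i,\qquad u_{i+1}=p_i+\tau_iv_i.$$
By convexity, $\|u_{i+1}\|\le1$ and $\|u_{i+1}-U\|\le h_i$. Thus $\|v_i\|\le2h_i$. Applying the fundamental theorem of calculus $J+1$ times,
$$\mathbb E\Psi(U)=\sum_{i=0}^J\mathbb E\,\nabla^i\Psi(p_i)[v_0,\dots,v_{i-1}]+\mathbb E\,\nabla^{J+1}\Psi(u_{J+1})[v_0,\dots,v_J].$$
The last integrand has norm at most $C\prod_{i=0}^Jh_i\le C\sqrt{Ne(N)}$. By averaging independent copies, its mean is within $C\sqrt{e(N)}=C\sqrt{\mathfrak r}$ of an average of $\lceil N\rceil$ of its values. These values are described by $CdN$ real parameters.

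*Step 3. Counting.* Consider the $i$-th term of the sum and one of its subspaces, with orthonormal basis matrix $B$. There $p_i=Bw$, and $\nabla^i\Psi(Bw)$ is a polynomial in $w$ with at most $\log^Cn$ monomials. So the contribution of this subspace is determined by $B$ and the tensors
$$\mathbb E\big[\mathbf 1\{\text{this subspace is used}\}\,w^{\mathbf a}\,v_0\otimes\dots\otimes v_{i-1}\big]\in\mathbb R^{d^i}.$$
The total number of parameters is at most
$$CdN+\sum_{i=0}^Jk_i(Cd+d^i\log^Cn)\le dN\log^Cn.$$
They are bounded by $C$. The approximant is a polynomial in them with Lipschitz constant at most $n^{Cj_n}$ on that range. Rounding each parameter to precision $n^{-C'j_n}$ gives the required cover. ∎

*Proof of Theorem 3.4. Step 1. Upper bound.* Let $\mathsf Q$ be the uniform mixture of the laws $(\mu^k)^{\otimes n}$. By Lemma E.3, every target satisfies
$$\mathrm{KL}(\mu_1^{\otimes n}\|\mathsf Q)\le dN_*\log^{C_0}n. \tag{E.2}$$
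As in [15], let $\hat\mu$ be the average of the $n$ successive predictive laws under $\mathsf Q$. The chain rule and convexity give $\mathbb E\,\mathrm{KL}(\mu_1\|\hat\mu)\le\mathfrak r\log^{C_0}n$.

The law $\hat\mu$ is a convex combination of the $\mu^k$, so it corresponds to a law $\hat\nu$ on the unit ball. By Lemma E.1, its flow maps have $\mathbb E\,\mathcal U\le C\mathfrak r\log^{C_0}n$.

*Step 2. A packing.* Put $N=N_*\log^{C_0+1}n$. Let $J\le A+1$ be the least integer with $N\le d^J$. Take disjoint coordinate sets $E_1,\dots,E_{J+1}$ of size $d'=\lfloor d/(J+1)\rfloor$.

Apply Lemma B.2 with $n_1=\min(d',\lceil N/d^{J-1}\rceil)$ and $n_2=\dots=n_J=d'$. Then $N_l\asymp N/d^{J-l}$. For a word $a$ of length $l$, let $w_a$ be the $a_l$-th coordinate vector $e_{l,a_l}$ of $E_l$. For words of length $J$, add to $w_a$ a vector $\xi_a\in\{\pm1/\sqrt{d'}\}^{E_{J+1}}$. With $\tilde\nu$ uniform, the resulting law $\nu_\xi$ has
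$$M(\nu_\xi)=c_J^{J+1}N_J^{-\omega}\prod_{l=1}^JN_l^{-\omega}\sum_{|a|=J}\Big(\int\chi_a^2\Big)\,e_{1,a_1}\otimes\dots\otimes e_{J,a_J}\otimes\xi_a.$$
By the Varshamov–Gilbert bound, there are $e^{cdN}$ choices of $\xi$ any two of which differ in at least one eighth of their signs. For two such choices,
$$\|M(\nu_\xi)-M(\nu_{\xi'})\|^2\ge cN_J^{-1-2\omega}\prod_{l=1}^JN_l^{-2\omega}\ge c\,e(N)\ge\mathfrak r/\log^Cn.$$

*Step 3. Lower bound.* Let $\mathcal L\in\{\mathcal W,\mathcal D\}$. By Lemma E.2, a given family $g$ has loss below $c\,\mathfrak r/\log^Cn$ for at most one member of the packing.

Draw the member uniformly. By (E.2), its mutual information with the data is at most $dN_*\log^{C_0}n=o(dN)$. Fano's inequality shows that every estimator has loss at least $c\,\mathfrak r/\log^Cn$ with probability at least $1/2$. Since $\mathcal U\ge\mathcal W$, the proof is complete. ∎
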